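# Kernel-Fair Representation: Sharp Limits on Multiple Group Fairness for Unknown Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen, Wong and Kankanhalli proved that if a representation is fair in total variation and discriminative for a task, then seven group fairness notions are controlled *linearly*. Their learning algorithm, like many others, enforces a small Maximum Mean Discrepancy (MMD) instead. We determine how much of the guarantee survives this substitution. Consider unit-length representations with MMD at most $\varepsilon$, and unknown tasks that are linearly separable with margin $\gamma$. We prove that the best dimension-free guarantee on Disparity of Odds, over *all* bounded kernels, is
$$\varepsilon^{\frac4\pi\arctan\gamma+o(1)}.$$
The lower bound holds for a perfectly discriminative representation and an affine predictor that satisfies Statistical Parity exactly. The distance kernel attains the optimal exponent. The rational quadratic kernel has a strictly smaller exponent, which we compute exactly, and the Gaussian kernel has exponent zero. For smooth scores, independence remains linear, separation degrades to this power, and calibration is lost. For thresholded predictors with a margin, all seven notions are guaranteed with the same power.

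**Index Terms.** Fair Representation, Group Fairness, Maximum Mean Discrepancy, Lower Bounds

## 1 Introduction

A data owner who releases a representation rarely knows which labels will be predicted from it. Shen, Wong and Kankanhalli [1] showed that the owner can still promise a great deal. Suppose the representations of the two sensitive groups are within total variation distance $\alpha$, and a task can be solved from the representation with balanced error $\beta/2$. Then every predictor satisfies seven fairness notions on that task, up to $O(\alpha+\beta)$.

Total variation is impractical as a training objective. The algorithm of [1] therefore constrains the MMD [2], with a rational quadratic kernel. The two distances vanish together, but training only makes the MMD small. We ask whether the linear guarantee extends to the quantity that is actually optimized, and whether another kernel would do better.

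Some restrictions are needed, since an arbitrary predictor can exploit differences too fine for a kernel to detect. We choose restrictions that favor the owner. The task is solvable by a linear probe with margin $\gamma$. The user outputs either a smooth score or the decision of another such probe.

One might expect the question to be settled already, because the Statistical Parity of a smooth score is linear in the MMD. Separation, however, conditions on the label. This multiplies the score by a step function, and the cost of that step determines the guarantee.

Our contributions are as follows.

- **A lower bound for every kernel.** No bounded kernel gives a dimension-free exponent above $\frac4\pi\arctan\gamma$. Dimension $O(\log(1/\varepsilon))$ suffices for the example, so any linear guarantee has a constant exponential in the dimension.
- **A matching guarantee.** The distance kernel attains this exponent for all tasks with margin $\gamma$ simultaneously. The dependence on the task error $\beta$ stays linear.
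- **Exact exponents for kernels in use.** For the rational quadratic kernel, the exponent is a ratio of elliptic integrals. For the Gaussian kernel it is zero, already in two dimensions.

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 proves the guarantees and Section 5 the lower bounds. Section 6 discusses consequences and Section 7 concludes.

## 2 Related Work

**Guarantees from Fair Representation.** McNamara et al. [3] bound downstream Statistical Parity. Madras et al. [4] bound separation when the labels are available to the owner, and [1] removes the need for labels. Lechner et al. [5] give impossibility results under distribution shift and for multiple tasks. We keep the distribution fixed, and our examples use a single task.

**Kernel Fairness Constraints.** MMD regularizers are used in [1], [6], [7]. Shi et al. [8] prove linear disparity bounds for prediction heads in a ball of the distance kernel's Hilbert space. Sinigaglia et al. [9] point out that a nonzero MMD does not certify general predictors, and Ramdas et al. [10] show that kernel tests lose power in high dimension. These works do not determine what a label-free MMD constraint implies for separation or calibration.

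**Kernels and Large-Margin Halfspaces.** The closest technical results come from learning theory. Shalev-Shwartz, Shamir and Sridharan [11] approximate margin halfspaces within $\eta$ by functions of kernel norm $\exp(O(\gamma^{-1}\log\frac1{\gamma\eta}))$. Daniely, Linial and Shalev-Shwartz [12] prove lower bounds for learning such halfspaces with arbitrary kernels. Neither gives the exact exponent, which Corollary 2 supplies. We borrow the power-series view of a kernel from [11]. Averaging a kernel over symmetries is used in [12], and our version on the cube is related to the pattern matrix method [13].

**Complex Approximation.** Harmonic measure classically governs approximation by bounded analytic functions [14]. Sharp exponents for population recovery were obtained by complex analysis in [15], [16]. The function $\cosh(LW)$ below is of Chebyshev–Zolotarev type [17]. The sharp rate for polynomial approximation of the sign function is given in [18].

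## 3 Preliminary

### 3.1 Problem Formulation

**Notation.** The representation $Z$ lies on the unit sphere of $\mathbb R^d$. The sensitive attribute $S$ and the target $Y$ take values in $\{0,1\}$. We write $P_s$ and $\mathbb E_s$ for conditioning on $S=s$, and
$$\Delta(G)=|\mathbb E_1G-\mathbb E_0G|.$$
As in [1], the base rates $r=P(S=1)$, $a=P_0(Y=1)$ and $b=P_1(Y=1)$ lie in $(0,1)$. A user is a function $h$ into $[0,1]$ and predicts $\hat Y\sim\mathrm{Bern}(h(Z))$. We also write
$$E_\gamma=[-1,-\gamma]\cup[\gamma,1],\qquad D_\rho=\{z\in\mathbb C:|z|<\rho\}.$$

**Problem Statement.** The owner fixes a kernel and ensures that the MMD between the groups is at most $\varepsilon$. We seek the supremum of the exponents $p$ for which downstream unfairness is $O(\varepsilon^p+\beta)$, with a constant independent of $d$.

### 3.2 Kernel Fairness and Margin Discriminativeness

A positive semidefinite kernel $k$ is *normalized* if $k(z,z)\le1$ for all $z$. Its reproducing kernel Hilbert space is $\mathcal H$.

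**Definition 1 (Kernel Fairness).** $Z$ is *$\varepsilon$-MMD-fair* if $\Delta(f(Z))\le\varepsilon\|f\|_{\mathcal H}$ for all $f\in\mathcal H$.

**Definition 2 (Margin Discriminativeness).** For $\gamma\in(0,1)$, $Z$ is *$(\beta,\gamma)$-discriminative* if some unit vector $w$ satisfies
$$P(\langle w,Z\rangle<\gamma\mid Y=1)+P(\langle w,Z\rangle>-\gamma\mid Y=0)\le\beta .$$

This implies $\beta$-discriminativeness in the sense of [1].

**Definition 3 (Users).** A *score user* of norm $R$ is a user with $\|h\|_{\mathcal H}\le R$. A *threshold user* is $h(z)=\mathbf 1[\langle v,z\rangle>0]$, where $v$ is a unit vector with $P(|\langle v,Z\rangle|<\gamma)\le\beta$.

**Definition 4 (Kernel Radius).** A kernel has *radius* $\rho\in[1,\infty]$ if
$$k(z,z')=\sum_{n\ge0}c_n\langle z,z'\rangle^n,\qquad c_n>0,\qquad \sum_nc_n=1,\qquad \frac{c_n}{c_{n+1}}\to\rho^2 .$$

Substituting $\|z-z'\|^2=2-2\langle z,z'\rangle$ gives three examples.

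- The distance kernel $1-\frac12\|z-z'\|$ has radius $1$.
- The rational quadratic kernel $\big(1+\frac{\|z-z'\|^2}{2\nu\ell^2}\big)^{-\nu}$ has radius $\sqrt{1+\nu\ell^2}$.
- The Gaussian kernel has radius $\infty$.

For every kernel in Definition 4, the affine score $(1+\langle w,z\rangle)/2$ has norm bounded independently of $d$.

### 3.3 Group Fairness

Table 1 recalls the seven notions of [1]. The sums range over the values of $h(Z)$. We use them only when there are finitely many such values.

**Table 1. The Seven Notions.**

| Category | Notion | Definition |
|---|---|---|
| Independence | SP | $\Delta(\hat Y)$ |
| Separation | DOpp | $\lvert P_1(\hat Y=1\mid Y=1)-P_0(\hat Y=1\mid Y=1)\rvert$ |
| | DR | the same with $Y=0$ |
| | DOdds | (DOpp + DR)/2 |
| Calibration | DPC | $\frac12\sum_t\lvert P_1(Y=1,h(Z)=t)-P_0(Y=1,h(Z)=t)\rvert$ |
| | DNC | the same with $Y=0$ |
| | DC | (DPC + DNC)/2 |

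### 3.4 The Exponent

**Definition 5.** For $\gamma\in(0,1)$ and $1\le\rho<\infty$, let
$$\lambda=\frac{\rho^2(1-\gamma^2)}{\rho^4-\gamma^2}\in(0,1],\qquad I(x)=\int_0^x\frac{dv}{\sqrt{(\lambda+v^2)(1+\lambda v^2)}},\qquad \theta(\gamma,\rho)=\frac{I(\gamma/\rho)}{I(1)} .$$

The function $\theta$ is continuous, with values in $(0,1)$. At $\rho=1$ we have $\lambda=1$ and $I=\arctan$, so
$$\theta(\gamma,1)=\frac4\pi\arctan\gamma .$$

Both the guarantees and the examples are built from one analytic function.

**Lemma 1.** Let $Q$ be the part of $D_\rho$ in the open first quadrant. There is an analytic function $W$ on $Q$, continuous on $\overline Q$ (except at $z=1$ when $\rho=1$), such that:

1. $0\le\operatorname{Re}W\le1$, and $\operatorname{Re}W=1$ on the arc $|z|=\rho$;
2. $W$ is purely imaginary on $[\gamma,1]$, with nonzero derivative on $(\gamma,1)$;
3. $W$ is real on $[0,\gamma]$ and on $[0,i\rho]$, and $W(0)=\theta(\gamma,\rho)$;
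4. if $\rho>1$, then $\operatorname{Im}W$ equals a constant $J\ne0$ on $[1,\rho]$.

*Proof.* Set
$$m(z)=\frac{\rho^2(\gamma^2-z^2)}{\rho^4-\gamma^2z^2},\qquad W(z)=\frac{I(\sqrt{m(z)})}{I(1)} .$$
The map $m$ is a disc automorphism applied to $z^2/\rho^2$. Hence $v=\sqrt{m(z)}$ maps $Q$ conformally onto the fourth-quadrant quarter of the unit disc, where $I$ is analytic. We follow the boundary.

- The segments $[0,\gamma]$ and $[0,i\rho]$ together map onto $v\in[0,1]$, and $z=0$ maps to $\gamma/\rho$. Here $I$ is real and lies in $[0,I(1)]$.
- The arc maps to $v=e^{i\phi}$. Here $(\lambda+v^2)(1+\lambda v^2)=v^2|1+\lambda v^2|^2$, so $dI=i\,d\phi/|1+\lambda v^2|$. Thus $\operatorname{Re}I=I(1)$.
- The segment $[\gamma,1]$ maps to $v=-is$ with $0\le s\le\sqrt\lambda$. Here $dI$ is imaginary and nonzero.
- If $\rho>1$, the segment $[1,\rho]$ maps to $v=-is$ with $\sqrt\lambda\le s\le1$. Here $dI$ is real and of constant sign. So $\operatorname{Im}I$ is constant, and $\operatorname{Re}I$ moves monotonically from $0$ to $I(1)$.

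For $\lambda<1$, the singularity of the integrand at $-i\sqrt\lambda$ is integrable, and the maximum principle gives $0\le\operatorname{Re}W\le1$ throughout $Q$. For $\lambda=1$, this is the standard bound $0\le\operatorname{Re}\arctan v\le\pi/4$ on the right half of the unit disc. ∎

Call $L>0$ *admissible* if $\rho=1$, or if $\rho>1$ and $LJ\in\pi\mathbb Z$. The admissible values have bounded gaps. For admissible $L$, the functions $e^{\pm LW}$ are real on $[0,\gamma]$, on $(1,\rho)$ and on $[0,i\rho]$.

## 4 Guaranteeing Approximate Fairness with a Kernel

**Theorem 1.** Let $k$ have radius $\rho<\infty$, and let $0<p<\theta(\gamma,\rho)$. There is a constant $C$, depending only on $(c_n),\gamma,p,a,b,r$, for which the following holds in every dimension. If $Z$ is $\varepsilon$-MMD-fair with $\varepsilon\in(0,1]$ and is $(\beta,\gamma)$-discriminative, then:

1. every score user of norm $R$ has $\mathrm{SP}\le R\varepsilon$ and
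$$\mathrm{DOpp},\ \mathrm{DR},\ \mathrm{DOdds}\le C\big((1+R)\varepsilon^p+\beta\big);$$
2. every threshold user has all seven notions at most $C(\varepsilon^p+\beta)$.

The proof replaces the label by an analytic function of $\langle w,Z\rangle$. Constants $C$ may change from line to line.

### 4.1 Approximating the Label

**Lemma 2.** Let $\rho'>1$ and $0<q<\theta(\gamma,\rho')$. For each $\delta\in(0,1]$ there is an analytic function $\psi_\delta$ on $D_{\rho'}$, real on the real axis, such that
$$|\psi_\delta|\le C\delta^{q-1}\ \text{ on }D_{\rho'},\qquad |\psi_\delta(t)-\mathbf 1[t>0]|\le C\delta^{q}\ \text{ on }E_\gamma,$$
and $0\le\psi_\delta\le1$ on $[-\gamma,\gamma]$. The constant does not depend on $\delta$.

*Proof.* Take $W$ from Lemma 1 with radius $\rho'$. Let $L$ be the least admissible value with $L\ge\log(1/\delta)$, so that $e^{-L}$ is within a constant factor of $\delta$.

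The function $F=\cosh(LW)$ is real on both straight sides of $Q$. Two Schwarz reflections extend it to an even analytic function on $D_{\rho'}$. By Lemma 1,
$$|F|\le e^L\text{ on }D_{\rho'},\qquad |F|\le1\text{ on }E_\gamma,\qquad F>0\text{ on }[-\gamma,\gamma].$$
Since $W>q$ on a fixed interval next to $0$, we have $A:=\int_{-\gamma}^{\gamma}F\ge e^{qL}/C$. Define
$$\psi_\delta(z)=\frac1A\int_{-\gamma}^zF .$$
This function increases from $0$ to $1$ on $[-\gamma,\gamma]$. Its error on $E_\gamma$ is at most $1/A$, and its modulus on $D_{\rho'}$ is at most $2\rho'e^L/A$. ∎

**Lemma 3.** Let $k$ have radius $\rho<\rho'$, and let $\psi$ be analytic on $D_{\rho'}$, real on the real axis, and bounded by $M$. Then for every unit vector $w$ and every $f\in\mathcal H$,
$$\|\psi(\langle w,\cdot\rangle)\,f\|_{\mathcal H}\le CM\|f\|_{\mathcal H},$$
where $C$ depends only on $(c_n)$ and $\rho'$.

*Proof.* A feature map for $k$ is $z\mapsto(\sqrt{c_n}\,z^{\otimes n})_n$. Therefore $\|f\|_{\mathcal H}^2$ is the minimum of $\sum_n\|F_n\|^2/c_n$ over all expansions $f(z)=\sum_n\langle F_n,z^{\otimes n}\rangle$.

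Multiplication by $\langle w,z\rangle^j$ replaces $F_n$ by $F_n\otimes w^{\otimes j}$, which has the same Euclidean norm. Its operator norm is thus at most $\sup_n\sqrt{c_n/c_{n+j}}$.

Fix $\rho_1\in(\rho,\rho')$. All but finitely many ratios $c_n/c_{n+1}$ are at most $\rho_1^2$, so this supremum is at most $C\rho_1^j$. The $j$th Taylor coefficient of $\psi$ is at most $M/\rho'^{\,j}$ in modulus. Summing over $j$ proves the claim. ∎

### 4.2 Results on Score Users

*Proof of Theorem 1, part 1.* By continuity, choose $\rho'>\rho$ and $q$ with $p<q<\theta(\gamma,\rho')$. Put $U=\langle w,Z\rangle$, and let $B$ be the event $(2Y-1)U<\gamma$. Then $P(B)\le\beta$, so $P_s(B)\le\beta/\min(r,1-r)$.

Suppose that $G$ is a $[0,1]$-valued random variable, and that $f\in\mathcal H$ satisfies $|f|\le C$ on the sphere and $|f(Z)-G|\le\eta$ outside $B$. Then
$$\Delta(G)\le\varepsilon\|f\|_{\mathcal H}+2\eta+C\beta. \tag{1}$$

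Apply (1) to $G=Y$ with $f(Z)=\psi_\varepsilon(U)$, and to $G=Yh(Z)$ with $f(Z)=\psi_\varepsilon(U)h(Z)$. Constants belong to $\mathcal H$, so Lemmas 2 and 3 give
$$\Delta(Y)\le C(\varepsilon^q+\beta),\qquad \Delta(Y\hat Y)\le C\big((1+R)\varepsilon^q+\beta\big).$$
Definition 1 gives $\mathrm{SP}=\Delta(\hat Y)\le R\varepsilon$. Finally, $\mathrm{DOpp}=|\mathbb E_1[Y\hat Y]/b-\mathbb E_0[Y\hat Y]/a|$ and $\mathbb E_0[Y\hat Y]\le a$. Together with the same identity for $1-Y$, this yields
$$\mathrm{DOpp}\le\frac{\Delta(Y\hat Y)+\Delta(Y)}{b},\qquad \mathrm{DR}\le\frac{\Delta(Y\hat Y)+\Delta(\hat Y)+\Delta(Y)}{1-b}. \tag{2}$$
∎

### 4.3 Results on Threshold Users

Now both the label and the prediction are step functions. Multiplying their approximations directly would square the norm and lower the exponent. We avoid this by pairing fine approximations of one with coarse approximations of the other.

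*Proof of Theorem 1, part 2.* Put $V=\langle v,Z\rangle$, and enlarge $B$ by the event $|V|<\gamma$. Inequality (1) remains valid, and as before $\Delta(Y),\Delta(\hat Y)\le C(\varepsilon^q+\beta)$.

Fix an integer $K$ with $q(K-1)/K\ge p$. Let $\varphi_j=\psi_{\varepsilon^{j/K}}$ for $0\le j\le K$, let $\varphi_{-1}=0$, and define
$$f(Z)=\sum_{j=0}^K(\varphi_j-\varphi_{j-1})(U)\;\varphi_{K-j}(V).$$
Then $|f|\le C$ on the sphere. By Lemma 3, the $j$th term has norm at most
$$C\,\varepsilon^{(q-1)j/K}\,\varepsilon^{(q-1)(K-j)/K}=C\varepsilon^{q-1}.$$
Telescoping gives
$$f(Z)-Y\hat Y=\sum_{j=0}^K(\varphi_j-\varphi_{j-1})(U)\,\big(\varphi_{K-j}(V)-\hat Y\big)+\big(\varphi_K(U)-Y\big)\hat Y .$$
Outside $B$, the $j$th summand is at most $C\varepsilon^{q(j-1)/K}\varepsilon^{q(K-j)/K}\le C\varepsilon^p$ in modulus, and the last term is at most $C\varepsilon^q$. By (1), $\Delta(Y\hat Y)\le C(\varepsilon^p+\beta)$.

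The means of $Y$, $\hat Y$ and $Y\hat Y$ determine the joint law of $(Y,\hat Y)$ linearly. Since $h(Z)=\hat Y$, this bounds SP, DPC, DNC and DC. Inequality (2) bounds the remaining three notions. ∎

## 5 Limits of the Guarantee

We now show that the exponent in Theorem 1 cannot be raised, and that no other kernel beats radius $1$.

**Theorem 2.** Fix $\gamma\in(0,1)$ and assume one of the following.

- **(A)** $k$ is any normalized kernel on the unit sphere of $\mathbb R^d$, and $p>\frac4\pi\arctan\gamma$.
- **(B)** $k$ has radius $\rho\in(1,\infty)$, and $p>\theta(\gamma,\rho)$.

There are constants $C,\varepsilon_0>0$, depending only on $\gamma$, $p$ and, in case (B), on $(c_n)$, with the following property. For all $0<\varepsilon\le\varepsilon_0$ and $d\ge C\log(1/\varepsilon)$, there are two distributions of $(Z,S,Y)$, each $\varepsilon$-MMD-fair and $(0,\gamma)$-discriminative in some direction $w$, such that:

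1. In the first, $a=b=r=\frac12$, and the score $h(z)=(1+\langle w,z\rangle)/2$ has
$$\mathrm{SP}=0,\qquad \mathrm{DOpp}=\mathrm{DR}=\mathrm{DOdds}\ge\varepsilon^p .$$
For fixed $\varepsilon$ and $d\to\infty$, its DPC, DNC and DC tend to $\frac12$, the largest value possible at these base rates.
2. In the second, the threshold user $\mathbf 1[\langle w,z\rangle>0]$ makes no errors and has
$$\mathrm{SP},\ \mathrm{DPC},\ \mathrm{DNC},\ \mathrm{DC}\ge\varepsilon^p .$$

We first solve a reduced problem on the line, and then lift its solution to the sphere.

### 5.1 The Reduced Problem

**Lemma 4.** Let $1\le\rho<\infty$ and $q>\theta(\gamma,\rho)$. For all sufficiently small $\delta>0$, there are two pairs $(\mu_0,\mu_1)$ of mutually singular probability measures on $E_\gamma$. Each pair satisfies
$$\Big|\int t^n\,d(\mu_1-\mu_0)\Big|\le\delta\rho^n\qquad\text{for all }n\ge0. \tag{3}$$
In the first pair, both measures are symmetric about $0$ and $\big|\int|t|\,d(\mu_1-\mu_0)\big|\ge\delta^q$. In the second pair, $|\mu_1(t>0)-\mu_0(t>0)|\ge\delta^q$.

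*Proof.* For admissible $L$, put
$$g(t)=\operatorname{Im}e^{-LW(t)},\qquad M_n=\int_\gamma^1t^ng(t)\,dt .$$
Apply Cauchy's theorem to $z^ne^{-LW(z)}$ on $Q$. This function is bounded, so the exceptional boundary point for $\rho=1$ contributes nothing. On the real axis it is real outside $[\gamma,1]$, and on the arc its modulus is $\rho^ne^{-L}$. Taking imaginary parts gives
$$\Big|M_n-\operatorname{Re}(i^n)\int_0^\rho y^ne^{-LW(iy)}\,dy\Big|\le2\rho^{n+1}e^{-L}. \tag{4}$$

For odd $n$, this says that $|M_n|\le2\rho^{n+1}e^{-L}$.

For even $n$, the integrand in (4) is positive, and $W(iy)\to\theta(\gamma,\rho)$ as $y\to0$. Fix $q_1$ with $\theta(\gamma,\rho)<q_1<\min(q,1)$. Then for all large $L$,
$$|M_0|,\ |M_2|\ge e^{-q_1L}.$$

We define two signed measures on $E_\gamma$.

- $\sigma$ has density $|t|\,g(|t|)$, together with atoms of weight $-M_1$ at both $1$ and $-1$. It is symmetric, so its odd moments vanish. Its $n$th moment for even $n$ is $2M_{n+1}-2M_1$. Also $\int|t|\,d\sigma=2M_2-2M_1$.
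- $\sigma'$ has density $\operatorname{sign}(t)\,g(|t|)$. Its even moments vanish, and its $n$th moment for odd $n$ is $2M_n$. Also $\sigma'(t>0)=M_0$.

Both have total mass zero and $n$th moment at most $8\rho^{n+2}e^{-L}$ in modulus.

For large $L$, their total variation norms lie between two positive constants. The upper bound holds because $|g|\le1$. For the lower bound, use
$$|g|\ge g^2=\tfrac12\big(1-\cos(2L\operatorname{Im}W)\big).$$
The integral of the right side over $[\gamma,1]$ tends to $(1-\gamma)/2$, by Lemma 1(2) and the Riemann–Lebesgue lemma.

Let $\mu_1$ and $\mu_0$ be the normalized positive and negative parts of $\sigma$, or of $\sigma'$ for the second pair. An admissible $L=\log(1/\delta)+O(1)$ then gives (3). The two required gaps are at least $\delta^{q_1}/C$, which exceeds $\delta^q$ for small $\delta$. ∎

### 5.2 Results for Every Kernel

*Proof of Theorem 2.* By continuity of $\theta$, choose $\gamma'\in(\gamma,1)$, $\rho'$ and $q$ with
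$$\theta(\gamma',\rho')<q<\min(p,1).$$
In case (A), take $\rho'=1$ and put $\Lambda=1$. In case (B), take $\rho'\in(1,\rho)$ and put $\Lambda=\sum_nc_n\rho'^{\,2n}<\infty$. Set $\delta=\varepsilon/(5\sqrt\Lambda)$, and take either pair from Lemma 4 with parameters $\gamma',\rho',q$.

**Construction.** Draw $S$ uniformly, draw $t\sim\mu_S$, and set $Y=\mathbf 1[t>0]$. Given $t$, draw $x\in\{\pm1\}^d$ with independent coordinates of mean $t$. If the average of the coordinates differs from $t$ by more than $\gamma'-\gamma$, replace $x$ by $\operatorname{sign}(t)(1,\dots,1)$. By Hoeffding's inequality, replacement has probability at most
$$2e^{-d(\gamma'-\gamma)^2/2}\le\delta$$
when $d\ge C\log(1/\varepsilon)$.

Let $\tau$ be the average of the final coordinates. For a sign vector $u\in\{\pm1\}^d$ to be chosen, put
$$Z=\frac{u\odot x}{\sqrt d},\qquad w=\frac u{\sqrt d},$$
where $\odot$ is the coordinatewise product. Then $\langle w,Z\rangle=\tau$. Moreover, $|\tau|\ge\gamma$ and $\tau$ has the sign of $t$. So $Z$ is $(0,\gamma)$-discriminative for every $u$.

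**The MMD is small.** Write $x_T=\prod_{i\in T}x_i$. Given $t$, the mean of $x_T$ is within $2\delta$ of $t^{|T|}$. By (3),
$$\Delta(x_T)\le5\delta\rho'^{\,|T|}\qquad\text{for every }T\subseteq\{1,\dots,d\}.$$
For uniform $u$, consider the averaged kernel
$$\bar k(x,x')=\mathbb E_u\,k\Big(\frac{u\odot x}{\sqrt d},\frac{u\odot x'}{\sqrt d}\Big).$$
It is positive semidefinite and depends only on $x\odot x'$. Hence $\bar k(x,x')=\sum_T\kappa_Tx_Tx'_T$ with all $\kappa_T\ge0$. We claim that
$$\sum_T\kappa_T\rho'^{\,2|T|}\le\Lambda .$$
In case (A), the sum equals $\bar k(x,x)\le1$. In case (B), the claim holds because $(\frac1d\sum_ix_ix'_i)^n$ is a convex combination of products $x_Tx'_T$ with $|T|\le n$. It follows that
$$\mathbb E_u\,\mathrm{MMD}^2=\sum_T\kappa_T\,\Delta(x_T)^2\le25\delta^2\Lambda=\varepsilon^2 .$$
Fix a $u$ for which the MMD is at most $\varepsilon$.

**The first pair.** Here $\tau$ is symmetric within each group. So $a=b=\frac12$, and $h=(1+\tau)/2$ has $\mathrm{SP}=0$. Also,
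$$\mathbb E_s[h\mid Y=1]=\frac{1+\mathbb E_s|\tau|}2,\qquad \mathbb E_s[h\mid Y=0]=\frac{1-\mathbb E_s|\tau|}2 .$$
Given $t$, the mean of $|\tau|=\operatorname{sign}(t)\,\tau$ is within $2\delta$ of $|t|$. Since $q<\min(p,1)$, for small $\varepsilon$ we obtain
$$\mathrm{DOpp}=\mathrm{DR}=\tfrac12\Delta(|\tau|)\ge\tfrac12(\delta^q-4\delta)\ge\varepsilon^p .$$

By the same symmetry, DPC and DNC each equal half the total variation distance between the two conditional laws of $\tau$. As $d\to\infty$, these laws converge weakly to $\mu_0$ and $\mu_1$, which are mutually singular. Total variation is lower semicontinuous under weak convergence, so the distance tends to $1$.

**The second pair.** The threshold user outputs $Y$. Therefore $\mathrm{SP}=|a-b|\ge\delta^q$, and $\mathrm{DPC}=\mathrm{DNC}=\mathrm{DC}=|a-b|/2$. All four are at least $\varepsilon^p$ for small $\varepsilon$. ∎

### 5.3 Results in Two Dimensions

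Theorem 2 lets the dimension grow slowly as $\varepsilon\to0$. For smooth kernels, a comparable loss occurs on a circle, and hence in every dimension $d\ge2$.

**Theorem 3.** Let $k$ have radius $\rho\in(1,\infty]$, and let
$$p>\frac{2\operatorname{artanh}\gamma}{\operatorname{arcosh}(\rho^2)},$$
where the right side is $0$ if $\rho=\infty$. For all small $\varepsilon$, there is an $\varepsilon$-MMD-fair and $(0,\gamma)$-discriminative representation in $\mathbb R^2$, with $a=b=r=\frac12$, on which an affine score has $\mathrm{SP}=0$ and $\mathrm{DOpp}=\mathrm{DR}=\mathrm{DOdds}\ge\varepsilon^p$.

*Proof.* For $x\in[0,1]$, Definition 5 gives
$$\frac{\operatorname{arsinh}(x/\sqrt\lambda)}{\sqrt{1+\lambda}}\le I(x)\le\operatorname{arsinh}(x/\sqrt\lambda).$$
At radius $\rho'\to\infty$ we have $\lambda\rho'^{\,2}\to1-\gamma^2$. Hence $\theta(\gamma,\rho')\log(3\rho')\to\operatorname{artanh}\gamma$.

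Choose $\omega>0$ with $2\omega<\operatorname{arcosh}(\rho^2)$ and $\operatorname{artanh}\gamma<p\omega$. For sufficiently large $\rho'$, the number $\eta=\omega/\log(3\rho')$ is below $1$, and there is a $q$ with $\theta(\gamma,\rho')<q<p\eta$.

Take the symmetric pair of Lemma 4 with parameters $\gamma,\rho',q$. Draw $S$ uniformly and $t\sim\mu_S$. Set $Y=\mathbf 1[t>0]$ and $Z=(t,\pm\sqrt{1-t^2})$, with an independent uniform sign. The score $(1+t)/2$ has $\mathrm{SP}=0$ and $\mathrm{DOpp}=\mathrm{DR}\ge\delta^q/2$.

On the circle, $k=\sum_n\kappa_n\cos n\phi$, where $\phi$ is the angle between its arguments and $\kappa_n\ge0$. Since $|\cos\phi|\le\cosh(\operatorname{Im}\phi)$, this function is analytic for $|\operatorname{Im}\phi|<\operatorname{arcosh}(\rho^2)$. Thus $\sum_n\kappa_ne^{2\omega n}<\infty$.

The absolute values of the coefficients of the Chebyshev polynomial $T_n$ sum to at most $3^n$. By (3),
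$$\Delta(T_n(t))\le\min\{2,\ \delta(3\rho')^n\}\le2\delta^\eta e^{\omega n}.$$
The sine moments of the angle of $Z$ vanish because of the random sign, so
$$\mathrm{MMD}^2=\sum_n\kappa_n\,\Delta(T_n(t))^2\le C^2\delta^{2\eta}.$$
Choose $\delta$ with $C\delta^\eta=\varepsilon$. Since $q<p\eta$, we have $\delta^q/2\ge\varepsilon^p$ for small $\varepsilon$. ∎

## 6 Discussions on Kernel-Fair Representation

### 6.1 What Survives of the Linear Guarantee

Table 2 summarizes the results. The three categories behave alike under total variation, but they separate under MMD.

**Table 2. Optimal Dimension-Free Exponents.** Here $\theta=\theta(\gamma,\rho)$ for a kernel of radius $\rho<\infty$.

| Notions | Total variation [1] | MMD, score users | MMD, threshold users |
|---|---|---|---|
| SP | $1$ | $1$ | $\theta$ |
| DOpp, DR, DOdds | $1$ | $\theta$ | at least $\theta$ |
| DPC, DNC, DC | $1$ | no guarantee | $\theta$ |

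Our examples do not contradict the theorems of [1], which assume small total variation. They limit how far those theorems extend to the training constraint. Allowing the constant to depend on the dimension helps little.

**Corollary 1.** Fix $\gamma$. Suppose a normalized kernel in dimension $d$ guarantees $\mathrm{DOdds}\le C_d\,(\varepsilon+\beta)$ for affine scores when $a=b=r=\frac12$. Then $C_d\ge e^{cd}$ for all large $d$, where $c>0$ depends only on $\gamma$.

*Proof.* Apply Theorem 2(A) with some $p<1$ and $\varepsilon=e^{-d/C}$. It gives $C_d\ge\varepsilon^{p-1}$. ∎

Using several kernels does not raise the exponent either. Given $N$ normalized kernels, apply Theorem 2(A) to their average with tolerance $\varepsilon/\sqrt N$. Each of the $N$ discrepancies is then at most $\varepsilon$.

### 6.2 Choosing the Kernel

By reflection, $\operatorname{Re}W$ extends to the bounded harmonic function on $D_\rho\setminus E_\gamma$ that equals $0$ on $E_\gamma$ and $1$ on the circle. So $\theta(\gamma,\rho)$ is the probability that planar Brownian motion started at $0$ leaves $D_\rho$ before meeting $E_\gamma$. By the maximum principle, it strictly decreases in $\rho$.

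This ranks the three kernels. Table 3 includes the shape and length scale settings that [1] reports, evaluated for unit-length representations.

**Table 3. Exponents at Margin $\gamma=0.1$, Rounded.**

| Kernel | $\rho^2$ | Dimension-free exponent | Upper limit in $\mathbb R^2$ (Theorem 3) |
|---|---|---|---|
| Distance (optimal) | $1$ | $0.127$ | not applicable |
| Rational quadratic, $\nu=4$, $\ell=1$ | $5$ | $0.066$ | $0.088$ |
| Rational quadratic, $\nu=2$, $\ell=2$ | $9$ | $0.056$ | $0.070$ |
| Rational quadratic, $\nu=2$, $\ell=2\sqrt2$ | $17$ | $0.047$ | $0.057$ |
| Gaussian, any length scale | $\infty$ | $0$ | $0$ |

The rational quadratic kernel was preferred in [1] for its robustness to the length scale. Our results give a second reason to prefer it to the Gaussian kernel: it has a power-law guarantee. The distance kernel has a larger exponent still, and needs no tuning.

The proof of Theorem 1 does not use finite dimension. It therefore covers nonlinear tasks with margin $\gamma$ in the feature space of a kernel $K$ with $K(z,z)=1$. For those tasks, constraining the MMD of $1-\sqrt{(1-K)/2}$ gives the exponent $\frac4\pi\arctan\gamma$.

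### 6.3 Approximating Halfspaces

The same bounds give the exact exponent for the approximation problem underlying [11].

**Corollary 2.** Let $N_d(\eta)$ be the infimum of those $N$ for which some normalized kernel in dimension $d$ has the following property: for every unit vector $w$, a function of norm at most $N$ is within $\eta$ of $\mathbf 1[\langle w,z\rangle>0]$ on the part of the sphere where $|\langle w,z\rangle|\ge\gamma$. Then, as $\eta\to0$,
$$\sup_dN_d(\eta)=\eta^{\,1-\frac{\pi}{4\arctan\gamma}+o(1)}.$$

*Proof.* For the distance kernel and any $q<\theta(\gamma,1)$, Lemmas 2 and 3 give error $C\delta^q$ with norm $C\delta^{q-1}$. This proves the upper bound.

For the lower bound, let $p>\theta(\gamma,1)$. In the second example of Theorem 2(A), any such approximant $f$ satisfies $\varepsilon^p\le\mathrm{SP}\le2\eta+\varepsilon\|f\|_{\mathcal H}$. Taking $\varepsilon^p=3\eta$ gives $\|f\|_{\mathcal H}\ge\eta\,(3\eta)^{-1/p}$. ∎

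## 7 Conclusion

We determined how far the linear multiple-fairness guarantee of [1] extends from total variation to MMD. For unknown tasks with margin $\gamma$, the best dimension-free exponent available to any kernel is $\frac4\pi\arctan\gamma$. The distance kernel attains it, and smoother kernels fall short by an explicit amount.

We have not determined the subpolynomial factors, nor whether the separation exponent for threshold users exceeds $\theta$. Our lower bound also assumes that the kernel is fixed before the representation. It remains open how much an owner can gain by training the kernel against the representation under a computational budget.
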